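# Observable Strategic Queues under Ambiguity: Sharp Naor Inequalities and Minimax Rates for Data-Driven Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Naor's inequality states that the joining threshold $n_r$ of a revenue maximizer never exceeds the threshold $n_s$ of a social optimizer. This paper determines what replaces it when the distribution of the arrival rate is ambiguous. We consider observable $M/M/s$ queues with identical customers and convex delay costs, where both managers use the same criterion and break ties upward. Every monotone concave criterion gives $n_r\le 2n_s$, and every distributionally robust criterion gives $n_r+1<2\cos(\pi/7)\,(n_s+1)$. Both constants are best possible, and we identify all pairs with $n_r>n_s$ that occur.

The remaining results concern the $M/M/1$ queue with linear costs. Type-1 Wasserstein balls preserve $n_r\le n_s$. Given $N$ independent observations of the arrival rate and a normalized reward $\nu\ge 24$, the minimax regret against the best fixed threshold is of order $\sqrt{\nu/N}$. Sample average approximation attains this rate once a single fictitious observation at critical load is added. In contrast, for the social objective with $\nu$ large and $N\le\nu$, every Wasserstein or $\phi$-divergence ball around the empirical distribution has worst-case regret of order at least $\nu/N$, however its radius is tuned.

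## 1 Introduction

Naor [12] studied an $M/M/1$ queue in which each arrival sees the number of customers present and then joins or balks. Service is worth $R$, time in the system costs $C$ per unit, and the service rate is $\mu$. Self-interested customers use a threshold $n_e$, a social optimizer prefers $n_s$, and a firm charging a single toll induces $n_r$. Naor's central conclusion is $n_r\le n_s\le n_e$. Its first half says that a monopolist overcharges.

Knudsen [8] extended the analysis to several servers and nonlinear costs. Hassin and Snitkovsky [7] give general conditions under which the inequality holds, along with examples where it fails. Liu and Hasenbein [10], Chen and Hasenbein [2], and Hassin et al. [6] let the arrival rate be random with a known distribution.

Wang et al. [16] dropped the assumption that this distribution is known. They use *distributionally robust optimization* (DRO), in which a threshold is judged by its worst expected benefit rate over an ambiguity set. They derive reformulations for mean-absolute deviation (MAD) and Wasserstein sets and show that neither robust threshold needs to exceed $n_e$. Van Eekelen et al. [15] study the related $M/M/s$ queue under mean-variance information.

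The study [16] leads to two questions. The first is how the two robust thresholds compare with each other. The second is how well a threshold can be chosen from data, and whether DRO is the right way to choose it. Its advantage over sample average approximation (SAA) is examined numerically in [16].

For the second question, the closest work concerns other models. Besbes and Mouchtaki [1] solve the minimax problem for the data-driven newsvendor. Lam [9] shows that DRO and regularization cannot improve on SAA in smooth problems with large samples. Cohen et al. [3] learn Naor's threshold online when the rates are fixed but unknown. In our setting the rate itself is random, and the bounds must hold jointly in the sample size $N$ and the normalized reward $\nu=R\mu/C$.

The contributions of this paper are the following.

1. We find the sharp form of Naor's inequality under ambiguity for $M/M/s$ queues with convex delay costs. When both managers share a criterion, the revenue threshold can exceed the social one by a factor of at most $2$ for monotone concave criteria. For DRO criteria the sharp asymptotic factor is $2\cos(\pi/7)\approx1.802$. In both cases we characterize the reversed pairs exactly.

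2. In Naor's original model, we prove that every type-1 Wasserstein ball preserves the inequality. One explicit distribution is the worst case for both managers over the thresholds that matter for the comparison.

3. In the same model, we show that the minimax regret is of order $\sqrt{\nu/N}$ for both objectives, for all $N$ and all $\nu\ge24$. Adding the observation $\rho=1$ to the sample attains this rate. For the social objective with $\nu$ large and $N\le\nu$, SAA and a broad class of DRO models lose order $\nu/N$ or more. They are therefore suboptimal by an unbounded factor.

Section 2 introduces the model. Section 3 proves the sharp inequalities, Section 4 treats Wasserstein balls, and Section 5 treats the data-driven problem. Section 6 gives two numerical examples. Proofs of the lemmas are in the appendices.

**Notation:** Random variables carry a tilde, and $\delta_x$ is the point mass at $x$. Inequalities between functions of the traffic intensity $\rho$ hold pointwise on $[0,\infty)$. We abbreviate $\mathbb E_{\mathbb P}[c(\tilde\rho)]$ to $\mathbb E_{\mathbb P}c$.

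## 2 Strategic Queues Model under Ambiguity

Consider a first-come-first-served $M/M/s$ queue. We choose the time unit so that $s\mu=1$, which makes the arrival rate equal to the traffic intensity $\rho$. As in [10, 16], $\rho$ is drawn once and then stays fixed, and benefit rates are computed in steady state.

### 2.1 Individual Optimization

Customers are identical. Each earns $R$ from service and pays a nonconstant, nondecreasing, convex function of the sojourn time, whose expectations we assume finite. Let $u_j$ be the expected net gain of a customer who joins behind $j-1$ others, and put $d_j=u_{j-1}-u_j$. We assume $u_1>0$. Each position beyond $s$ adds an independent exponential wait, so convexity gives

$$u_1=\dots=u_s>0,\qquad 0\le d_2\le d_3\le\cdots,\qquad u_j\to-\infty. \tag{1}$$

These numbers do not depend on $\rho$. Thus ambiguity does not affect $n_e=\max\{j:u_j\ge0\}$, and the toll $u_n$ induces the threshold $n\ge s$.

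### 2.2 Social and Revenue Optimization

Let $w_0=1$, $w_j=w_{j-1}\rho s/\min\{j,s\}$ and $S_n=w_0+\dots+w_n$. Under threshold $n$, the throughput, social benefit rate and revenue rate are

$$h_n=\frac{\rho S_{n-1}}{S_n},\qquad f_n=\frac{\rho}{S_n}\sum_{j=1}^n u_jw_{j-1},\qquad r_n=u_nh_n. \tag{2}$$

We take thresholds from $\mathcal N=\{n\ge s:u_n>0\}$. For both objectives, any other threshold is pointwise dominated by an endpoint of $\mathcal N$.

A *criterion* $U$ assigns a real number to each bounded continuous function of $\rho$. Both managers use the same criterion. We write $Z_s(n)=U(f_n)$ and $Z_r(n)=U(r_n)$, and let $\hat n_s$ and $\hat n_r$ be their maximizers over $\mathcal N$. **Ties are always broken in favor of the largest threshold.** The DRO criterion for a nonempty set $\mathcal P$ of distributions on $[0,\infty)$ is

$$U(c)=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}c. \tag{3}$$

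This is the max-min criterion of Gilboa and Schmeidler [5]. It is monotone and concave. So are risk-averse expected utility, lower-tail conditional value-at-risk, and penalized worst-case expectations [11].

Our comparison of the thresholds rests on two lemmas. Write $D_n=h_n-h_{n-1}$.

**Lemma 2.1.** *We have $r_n\le f_n\le u_1h_n$, and the customer surplus $e_n=f_n-r_n$ is nondecreasing in $n$.*

When $U$ is a single expectation, this lemma immediately gives $\hat n_r\le\hat n_s$. That route to Naor's inequality is known; see [7]. It breaks down for nonlinear criteria, where we need more.

**Lemma 2.2.** *For $n>s$, we have $0\le D_{n+1}\le\frac{n}{n+2}D_n$. Equivalently, for $n\ge s$ the throughput $h_n$ is a nondecreasing concave function of $n/(n+1)$.*

Concavity of throughput in $n$ is classical. Lemma 2.2 says that it is at least as concave as $n/(n+1)$, the throughput of a critically loaded single server.

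### 2.3 Naor's Model

By *Naor's model* we mean $s=1$ with linear costs. Measuring benefit rates in units of $C$ gives $u_j=\nu-j$. Let $L_n$ be the mean number in the system and put $g_n=S_0+\dots+S_{n-1}$. Direct calculation gives the standard identities

$$h_n=1-\frac1{S_n},\quad D_n=\frac{\rho^n}{S_{n-1}S_n},\quad L_n-L_{n-1}=g_nD_n,\quad(\rho-1)g_n=S_n-(n+1), \tag{4}$$

$$f_n=\nu h_n-L_n=\nu-n+\frac{g_n-\nu}{S_n},\qquad f_n-f_{n-1}=D_n(\nu-g_n). \tag{5}$$

## 3 Naor's Inequality with a General Ambiguity Set

We call $(k,n)$ a *reversed pair* if $\hat n_s=k<n=\hat n_r$. The next two theorems list every reversed pair that can occur in the queues of Section 2.

**Theorem 3.1.** *For every monotone concave criterion,*

$$\hat n_r\le2\hat n_s.$$

*Integers $1\le k<n$ form a reversed pair for some queue and some such criterion if and only if $k\ge2$ and $n\le2k$.*

**Theorem 3.2.** *For every ambiguity set in (3),*

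$$\hat n_r+1<2\cos(\pi/7)\,(\hat n_s+1),$$

*and the constant cannot be reduced. Integers $1\le k<n$ form a reversed pair for some queue and some ambiguity set if and only if*

$$(n-k-1)\left(\frac{n+1}{k+1}-\frac{k+1}{n+1}\right)<k-1. \tag{6}$$

All these pairs already occur in Naor's model with unique maximizers. In Theorem 3.2, an ambiguity set with two elements suffices.

For $k<n$, define

$$\alpha=(n-k-1)\frac{n+1}{k+1},\qquad\gamma=(n-k-1)\frac{k+1}{n+1}.$$

Condition (6) reads $\alpha-\gamma<k-1$. The condition in Theorem 3.1 is equivalent to $\alpha<n-2$, because

$$(k+1)(\alpha-n+2)=k+1-n(2k+1-n).$$

For $k\ge s$, interpolating between $k$ and $n$ in Lemma 2.2 gives

$$h_k+\alpha h_n\le(1+\alpha)h_{n-1},\qquad h_n+\gamma h_k\le(1+\gamma)h_{k+1}. \tag{7}$$

### 3.1 Necessary Conditions

*Proof of necessity in Theorem 3.1.* Suppose $(k,n)$ is reversed and $\alpha\ge n-2$.

The increment $r_j-r_{j-1}=u_jD_j-d_jh_{j-1}$ is nonincreasing, so $r_j$ is concave on $\mathcal N$. With $\theta=1/(n-k)$, Lemma 2.1 therefore gives

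$$f_{k+1}\ge\theta r_n+(1-\theta)f_k.$$

Since $U(f_k)>U(f_{k+1})$, monotonicity and concavity imply $U(f_k)>U(r_n)$.

Next put $\theta'=u_n/(u_n+\alpha u_1)\in(0,1]$. Using Lemma 2.1, then (7), and then the inequality between harmonic and arithmetic means, we obtain

$$\theta'f_k+(1-\theta')r_n\le\frac{u_1u_n}{u_n+\alpha u_1}(h_k+\alpha h_n)\le\frac{(1+\alpha)u_1u_n}{u_n+\alpha u_1}h_{n-1}\le\frac{u_1+\alpha u_n}{1+\alpha}h_{n-1}.$$

By (1), $u_1-u_{n-1}\le(n-2)d_n\le\alpha d_n$. Hence the last expression is at most $r_{n-1}$. It follows that

$$U(r_{n-1})\ge\theta'U(f_k)+(1-\theta')U(r_n)>U(r_n),$$

which contradicts the optimality of $n$. ∎

*Proof of necessity in Theorem 3.2.* The criterion (3) is monotone, superadditive and positively homogeneous. Put $H_j=U(h_j)\ge0$, so that $Z_r(j)=u_jH_j$, and let $(k,n)$ be reversed.

Optimality of $n$ gives $H_{n-1}\le H_nu_n/u_{n-1}$. Applying $U$ to the first inequality in (7) yields

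$$Z_s(k)\le u_1H_k\le u_1\big[(1+\alpha)H_{n-1}-\alpha H_n\big]\le u_1\frac{u_n-\alpha d_n}{u_{n-1}}H_n. \tag{8}$$

Multiply the second inequality in (7) by $u_{k+1}$ and add $\gamma\frac{u_{k+1}}{u_k}e_k\le(1+\gamma)e_{k+1}$. This gives

$$u_{k+1}h_n+\gamma\frac{u_{k+1}}{u_k}f_k\le(1+\gamma)f_{k+1}.$$

Applying $U$ and using $Z_s(k+1)<Z_s(k)$, we find

$$H_n<\frac{u_k+\gamma d_{k+1}}{u_ku_{k+1}}Z_s(k). \tag{9}$$

Since $Z_s(k)>Z_s(k+1)\ge0$, inequality (8) forces $u_n-\alpha d_n>0$. Combining (8) and (9) gives

$$1<\frac{u_1}{u_{k+1}}\cdot\frac{u_k+\gamma d_{k+1}}{u_k}\cdot\frac{u_n-\alpha d_n}{u_{n-1}}.$$

If $n=k+1$, this says $u_1>u_k$. Then $k\ge2$ and (6) holds. If $n\ge k+2$, we take logarithms and use $\log x\le x-1$, (1), and $u_k\ge u_{k+1}\ge u_{n-1}$:

$$0<\frac{u_1-u_{k+1}}{u_{k+1}}+\frac{\gamma d_{k+1}}{u_k}-\frac{(1+\alpha)d_n}{u_{n-1}}\le\frac{d_n}{u_{n-1}}(k+\gamma-1-\alpha).$$

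This proves (6).

To obtain the constant, put $t=(n+1)/(k+1)$. Then $1<t<2$ by the preceding proof, and (6) rearranges to

$$(k+1)\big[(t-1)(t-1/t)-1\big]<t-1/t-2. \tag{10}$$

The right-hand side is negative, so $(t-1)(t-1/t)<1$. This product increases for $t>1$. It equals $1$ when $t^3-t^2-2t+1=0$, that is, at $t=2\cos(\pi/7)$. ∎

### 3.2 Extremal Instances

*Proof of sufficiency and sharpness in both theorems.* We work in Naor's model. Fix $t_1,t_2>0$, $z\in\mathbb R$ and $\theta\in(0,1]$. For large $\nu$ and small $\eta>0$, define two distributions:

- $\mathbb P_1$ has mass $\eta t_1/\nu$ at $1$ and the rest at $\eta$.
- $\mathbb P_2$ has mass $\eta t_2/\nu$ at $1$, mass $\eta(1+z/\nu)$ at $1/\eta$, and the rest at $0$.

The criterion

$$U(c)=\min\{\mathbb E_{\mathbb P_1}c,\ \theta\,\mathbb E_{\mathbb P_2}c+(1-\theta)\eta\nu\}$$

is monotone and concave. For $\theta=1$ it is the DRO criterion of $\{\mathbb P_1,\mathbb P_2\}$.

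As $\eta\downarrow0$, we have $f_j(\eta)/\eta\to\nu-1$ and $r_j(\eta)/\eta\to\nu-j$. Both $f_j(1/\eta)$ and $r_j(1/\eta)$ tend to $\nu-j$. Thus

$$\begin{aligned}
\eta^{-1}\mathbb E_{\mathbb P_1}f_j-\nu&\to-1+t_1f_j(1)/\nu,\\
\eta^{-1}\mathbb E_{\mathbb P_1}r_j-\nu&\to-j+t_1r_j(1)/\nu,\\
\eta^{-1}\mathbb E_{\mathbb P_2}c_j-\nu&\to z-(1+z/\nu)j+t_2c_j(1)/\nu\qquad(c=f\text{ or }r).
\end{aligned}$$

These limits are concave in $j$, since $f_j(1)=\frac{\nu j}{j+1}-\frac j2$ and $r_j(1)=\frac{(\nu-j)j}{j+1}$. Now let $\nu\to\infty$. The normalized objectives $Z_s/\eta-\nu$ and $Z_r/\eta-\nu$ tend to $\min\{\varphi,\theta\chi\}$ and $\min\{\psi,\theta\chi\}$, respectively, where

$$\varphi(j)=-1+\frac{t_1j}{j+1},\qquad\psi(j)=-j+\frac{t_1j}{j+1},\qquad\chi(j)=z-j+\frac{t_2j}{j+1}.$$

The first limits are concave, and $\mathcal N$ is finite for each $\nu$. Hence a unique maximizer of the iterated limit remains the unique maximizer when $\nu$ is taken large and then $\eta$ small.

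Choose $t_1$ slightly above $n(n+1)$ and $t_2$ slightly below $(k+1)(k+2)$. Then $\psi$ is uniquely maximized at $n$, and $\chi$ at $k$. The pair $(k,n)$ is therefore realized if some $z$ satisfies $\theta\chi(k)\le\varphi(k)$ and $\theta\chi(n)\ge\psi(n)$. Such a $z$ exists when

$$\theta[\chi(k)-\chi(n)]<\varphi(k)-\psi(n).$$

At $t_1=n(n+1)$ and $t_2=(k+1)(k+2)$, this condition is

$$\theta(n-k-1-\gamma)<n-2-\alpha,$$

and a strict inequality survives small changes in $t_1$ and $t_2$. For $\theta=1$ it is exactly (6). It holds for small $\theta$ whenever $\alpha<n-2$. This proves sufficiency in both theorems.

Finally, fix $1<t_0<2\cos(\pi/7)$ and set $n+1=\lfloor t_0(k+1)\rfloor$. Then (10) holds for all large $k$, so the constant is sharp. ∎

**Remark 3.1.** The reversal arises because the managers fear different scenarios. Near its optimum, the firm's worst case is light traffic with a small chance of critical load, and that chance justifies a long queue. The social optimizer's worst case is mostly either no demand or overload, where a long queue only adds waiting. The firm then charges less than the socially optimal toll.

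## 4 Naor's Inequality with a Wasserstein Ambiguity Set

From now on we work in Naor's model with $\nu>2$. Let $\Xi=[a,b]$ or $[a,\infty)$, with $a\ge0$, and let $\hat{\mathbb P}$ be any distribution on $\Xi$ with finite mean. Let $\mathcal P$ consist of the distributions on $\Xi$ within type-1 Wasserstein distance $\epsilon>0$ of $\hat{\mathbb P}$.

Define $\mathbb P^\downarrow\in\mathcal P$ by moving the lowest quantiles of $\hat{\mathbb P}$ to $a$ until the transport cost reaches $\epsilon$. If $\epsilon\ge\mathbb E_{\hat{\mathbb P}}[\tilde\rho]-a$, this gives $\delta_a$. Otherwise there is a cutoff $\tau>a$ such that all mass below $\tau$ is moved and no mass above $\tau$ is moved. Put

$$n_0=\max\{n\in\mathcal N:g_n(\max\{a,1\})\le\nu\}.$$

**Theorem 4.1.** *For every such ball, $Z_r(n)=\mathbb E_{\mathbb P^\downarrow}r_n$ for all $n\in\mathcal N$, and $Z_s(n)=\mathbb E_{\mathbb P^\downarrow}f_n$ for all $n\le n_0$. Moreover, $\hat n_r\le\hat n_s$.*

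The function $f_n$ is in general neither monotone nor concave. The next lemma supplies a weaker property that is sufficient.

**Lemma 4.2.** *Let $a\ge0$ and $n\in\mathcal N$.*

1. *If $g_n(a)\le\nu$, then $f_n(x)\ge f_n(a)$ for all $x\ge a$.*
2. *If $c=r_n$, or if $c=f_n$ and $g_n(\max\{a,1\})\le\nu$, then*

$$|c'(x)|\le\sigma(x):=\frac{c(x)-c(a)}{x-a}\qquad\text{for all }x>a.$$

*Proof of Theorem 4.1.* Let $c$ be as in Lemma 4.2(2). Since $c\ge c(a)$ on $\Xi$, the distribution $\delta_a$ is a worst case whenever it is feasible.

Otherwise we use a Lipschitz minorant, the usual dual certificate for Wasserstein balls [4]. The function $\sigma$ is nonincreasing, because $\sigma'=(c'-\sigma)/(x-a)$. Let $\underline c$ equal the chord of $c$ on $[a,\tau]$ and equal $c$ beyond $\tau$. Then $\underline c\le c$, and $\underline c$ is $\sigma(\tau)$-Lipschitz. For every $\mathbb P\in\mathcal P$,

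$$\mathbb E_{\mathbb P}c\ge\mathbb E_{\mathbb P}\underline c\ge\mathbb E_{\hat{\mathbb P}}\underline c-\sigma(\tau)\epsilon=\mathbb E_{\mathbb P^\downarrow}\underline c=\mathbb E_{\mathbb P^\downarrow}c.$$

This proves both formulas.

If $\mathbb P^\downarrow=\delta_0$, both objectives vanish and the thresholds coincide. Otherwise let $n=\hat n_r$, which we may assume is at least $2$. Some positive $x\ge a$ satisfies $r_n(x)\ge r_{n-1}(x)$. By Lemma 2.1 and (5), $g_n(a)\le g_n(x)\le\nu$. The arithmetic-geometric mean inequality also gives

$$\nu-n\ge\frac{h_{n-1}(x)}{D_n(x)}=\frac{(x+\dots+x^{n-1})(1+\dots+x^n)}{x^n}\ge n^2-1.$$

Hence $\nu\ge n(n+1)/2=g_n(1)$, and so $n\le n_0$. For every $j\le n$,

$$Z_s(n)=Z_r(n)+\mathbb E_{\mathbb P^\downarrow}e_n\ge Z_r(j)+\mathbb E_{\mathbb P^\downarrow}e_j=Z_s(j).$$

Therefore $\hat n_s\ge n$. ∎

**Remark 4.1.** For an empirical center, [16] computes $Z_s(n)$ by a semidefinite program whose size grows with the sample. For $n\le n_0$, Theorem 4.1 replaces that program by sorting the sample. We do not claim the formula for $n>n_0$.

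## 5 Extension to the Data-Driven Setting

Suppose the manager observes $N\ge1$ independent samples $\hat\rho_1,\dots,\hat\rho_N$ from an unknown distribution $\mathbb P$ on $[0,\infty)$. Let $c_n$ denote either $f_n$ or $r_n$. A *rule* maps the sample to a threshold $\hat n\in\mathcal N$, possibly at random. Its regret is

$$\operatorname{Reg}(\hat n,\mathbb P)=\max_{n\in\mathcal N}F(n)-\mathbb E[F(\hat n)],\qquad F(n)=\mathbb E_{\mathbb P}c_n.$$

### 5.1 The Minimax Rate

SAA maximizes $\sum_ic_n(\hat\rho_i)$. The *critical-load rule* $\hat n_{\rm cl}$ maximizes

$$c_n(1)+\sum_{i=1}^Nc_n(\hat\rho_i).$$

Adding a fictitious observation is an old device, going back to Laplace. What matters here is its location: an observation at $\rho=1$ rules out both very short and very long thresholds.

**Theorem 5.1.** *For either objective, every $N\ge1$ and every $\mathbb P$,*

$$\operatorname{Reg}(\hat n_{\rm cl},\mathbb P)\le23\sqrt{\nu/N},\qquad\operatorname{Reg}(\hat n_{\rm SAA},\mathbb P)\le3\sqrt{\nu/N}+7\nu/N.$$

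*If $\nu\ge24$, every rule satisfies $\sup_{\mathbb P}\operatorname{Reg}(\hat n,\mathbb P)\ge\frac1{40}\sqrt{\nu/N}$, where the supremum is over all distributions on $[0,\infty)$.*

The constants are not optimized. Since benefit rates range over an interval of length about $\nu$, a direct concentration bound gives only order $\nu/\sqrt N$. To do better, we study increments. For $n\in\mathcal N$ with $n\ge2$, write $\Delta_n=c_n-c_{n-1}=G_n-\ell_n$, where

$$(G_n,\ell_n)=\begin{cases}(\nu D_n,\ L_n-L_{n-1})&\text{for the social objective},\\((\nu-n)D_n,\ h_{n-1})&\text{for the revenue objective}.\end{cases}$$

At critical load, $\Delta_n(1)$ equals $\frac{\nu}{n(n+1)}-\frac12$ and $\frac{\nu+1}{n(n+1)}-1$, respectively. In both cases it decreases in $n$ and satisfies

$$\frac{\nu}{n(n+1)}-1\le\Delta_n(1)\le\frac{\nu}{n^2}-\frac12. \tag{11}$$

**Lemma 5.2.** *We have $0\le G_n\le\nu/n^2$ and $0\le\ell_n\le1$. For every $\mathbb P\ne\delta_0$, the positive ratios $q_n=\mathbb E_{\mathbb P}\ell_n/\mathbb E_{\mathbb P}G_n$ satisfy $q_{n+1}\ge\frac{n+1}{n}q_n$.*

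The ratio $q_n$ is a random-rate version of Naor's optimality index; compare [10]. Its growth shows that marginal gain and marginal cost are comparable only on one multiplicative scale of thresholds.

*Proof of the upper bounds in Theorem 5.1.* The regret is zero for $\mathbb P=\delta_0$, so exclude this case. Put

$$\zeta=\sqrt{\nu/N},\qquad m_n=\mathbb E_{\mathbb P}\Delta_n,\qquad T_n=\Delta_n(1)+\sum_{i=1}^N\Delta_n(\hat\rho_i).$$

By Lemma 5.2, the optimal threshold is at least $n$ exactly when $m_n\ge0$. Applied to the augmented empirical distribution, the lemma shows that $\hat n_{\rm cl}\ge n$ exactly when $T_n\ge0$. Let $\pi_n$ be the probability that these two conditions disagree. Then

$$\operatorname{Reg}(\hat n_{\rm cl},\mathbb P)=\sum_{n\in\mathcal N,\ n\ge2}|m_n|\pi_n.$$

Set $K_n=\max\{1,\nu/n^2\}$ and $y_n=\min\{\mathbb E_{\mathbb P}G_n,\mathbb E_{\mathbb P}\ell_n\}$. We have

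$$|\Delta_n|\le K_n,\qquad K_ny_n\le\nu/n^2,\qquad\mathbb E_{\mathbb P}\Delta_n^2\le K_n(|m_n|+2y_n).$$

Disagreement implies $|T_n-Nm_n|\ge N|m_n|$. For $m_n\ne0$, Markov's inequality for $(T_n-Nm_n)^2$ gives

$$|m_n|\pi_n\le\min\left\{|m_n|,\ \frac{K_n}{N}+\frac{2K_ny_n}{N|m_n|}+\frac{K_n^2}{N^2|m_n|}\right\}.$$

Let $W=\{n:1/2<q_n<2\}$. Outside $W$ we have $y_n\le|m_n|$. Apply $\min\{x,y/x\}\le\sqrt y$ to the last term above, and also to the middle term when $n\in W$. This yields

$$|m_n|\pi_n\le\frac{4K_n}{N}+\frac{\sqrt2\,\zeta}{n}\mathbf 1\{n\in W\}. \tag{12}$$

By Lemma 5.2, any two elements of $W$ have ratio below $4$. Since they are at least $2$, we get $\sum_{n\in W}1/n\le\log7<2$. We also use $\sum_{n>x,\,n\ge2}n^{-2}\le4/(3x)$ for $x>0$. Split the regret into three ranges.

- If $n\le\zeta/2$, then (11) gives $T_n\ge\nu/(2n^2)-(N+1)\ge0$. Disagreement requires $-1\le m_n<0$, so this range contributes at most $\zeta/2$.
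- If $n>2N\zeta$, then $T_n\le(N+1)\nu/n^2-1/2<0$. Disagreement requires $0\le m_n\le\nu/n^2$, so this range contributes at most $2\zeta/3$.
- In between, (12) and $K_n\le1+\nu/n^2$ give a contribution of at most $(8+32/3+2\sqrt2)\zeta$.

The total is below $23\zeta$.

For SAA, omit $\Delta_n(1)$ from $T_n$. The regret identity and (12) still hold, including for an all-zero sample by our tie convention. Summing (12) over $2\le n<\nu$ gives at most $7\nu/N+3\zeta$. ∎

*Proof of the lower bound in Theorem 5.1.* We use Le Cam's two-point method [14] with $\mathbb Q_p=p\delta_1+(1-p)\delta_M$. As $M\to\infty$, the mean increments converge uniformly on $\mathcal N$ to

$$m_n(p)=p(1+\Delta_n(1))-1\ge\frac{p\nu}{n(n+1)}-1. \tag{13}$$

The difficulty of testing between two values of $p$ does not depend on $M$, so we may calculate with these limits.

Suppose first that $\nu\ge24N$. Let $J\ge2$ be the largest integer with $J(J+1)\le\zeta^2/4$. Then $\zeta^2/4<(J+1)(J+2)\le12(J-1)^2$. Under $p=0$, threshold $n$ loses $n-1$. Under $p=1/(2N)$, it loses at least $(J-n)^+$, and with probability at least $1/2$ every observation equals $M$. Thus the first regret plus twice the second is at least $J-1$. One of them is at least $(J-1)/3>\zeta/21$.

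Now suppose $24\le\nu<24N$. Put

$$B=1+\Delta_2(1)\ge\nu/6\ge4,\qquad\eta=\zeta/10<1/2,\qquad p_\pm=(1\pm\eta)/B.$$

Threshold $1$ loses at least $\eta$ under $p_+$, and every other threshold loses at least $\eta$ under $p_-$. The relative entropy between the two sample laws is at most

$$N\frac{(p_+-p_-)^2}{p_+(1-p_+)}\le\frac{8N\eta^2}{B}\le0.48.$$

By Pinsker's inequality, their total variation distance is below $1/2$. Hence one of the two regrets is at least $\eta/4=\zeta/40$. ∎

### 5.2 Limits of Distributionally Robust Rules

A *DRO rule* builds a nonempty ambiguity set from the sample and maximizes (3). We say that it is *closed under truncation at $\rho_0$* if the set built from the constant sample $(\rho_0,\dots,\rho_0)$ has the following property: whenever it contains the law of $\tilde\rho$, it also contains the law of $\min\{\tilde\rho,\rho_0\}$. Two large classes qualify.

- SAA, Wasserstein balls of any order, and $\phi$-divergence balls around the empirical distribution qualify at every $\rho_0$ in their support interval. Truncation does not increase the distance from $\delta_{\rho_0}$. The radius may be any function of the data and of $\nu$.
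- Every rule whose sets are supported on $[a,b]$ and contain the empirical distribution qualifies at $\rho_0=a$. The next theorem therefore covers all such rules when $0<a<1<b$, including the data-driven MAD model of [16].

**Theorem 5.3.** *Fix $0<\rho_0<1<\rho_1$ and consider the social objective. There is $\nu_0=\nu_0(\rho_0,\rho_1)$ such that, for $\nu\ge\nu_0$ and $1\le N\le\nu$, every DRO rule closed under truncation at $\rho_0$ satisfies*

$$\operatorname{Reg}(\hat n,\mathbb P)\ge\frac{1-\rho_0}{5}\cdot\frac\nu N,\qquad\text{where }\ \mathbb P=\Big(1-\frac1{2N}\Big)\delta_{\rho_0}+\frac1{2N}\delta_{\rho_1}.$$

*Proof.* With probability at least $1/2$, every observation equals $\rho_0$. Consider this event and put $k=\lfloor(1-\rho_0)\nu\rfloor$. Then $g_k(\rho_0)\le k/(1-\rho_0)\le\nu$. By Lemma 4.2(1) and (5), every $j\le k$ satisfies

$$f_k(\rho)\ge f_k(\min\{\rho,\rho_0\})\ge f_j(\min\{\rho,\rho_0\}).$$

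Closure under truncation gives $Z_s(k)\ge Z_s(j)$, so $\hat n\ge k$.

Now take $j=\lceil\sqrt\nu\rceil$, which is below $k$ for large $\nu$. For every $n\ge k$, identities (4) and (5) give

$$f_n(\rho_0)-f_j(\rho_0)\le\nu\rho_0^{\,j},\qquad f_j(\rho_1)-f_n(\rho_1)\ge k-j-\nu\rho_1^{-j}-\frac1{\rho_1-1}.$$

Hence $F(j)-F(\hat n)\ge(1-\rho_0-o(1))\,\nu/(2N)$ as $\nu\to\infty$, uniformly in $N\le\nu$. Multiplying by the probability of the event completes the proof. ∎

For $N\le\nu$, Theorem 5.1 bounds the regret of SAA by $10\nu/N$. For large $\nu$, these DRO rules therefore cannot improve the order of its worst-case regret. The critical-load rule improves it by a factor of order $\sqrt{\nu/N}$. A positive Wasserstein radius can cost still more.

**Theorem 5.4.** *Consider the DRO rule with a type-1 Wasserstein ball on $[0,\infty)$ around the empirical distribution. Suppose its radius, possibly data-dependent, lies in $[\epsilon,\bar\epsilon]$, where $0<\epsilon\le1$ and $\bar\epsilon<\infty$. For either objective,*

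$$\sup_{\mathbb P}\operatorname{Reg}(\hat n,\mathbb P)\ge\frac{\epsilon\nu}{24}-\frac12.$$

*Proof.* Take $\mathbb P=\mathbb Q_{\epsilon/2}$, with $M>\max\{1,N\bar\epsilon\}$ so large that $c_1(M)>c_n(M)$ for all $n\ge2$. By Markov's inequality, with probability at least $1/2$ the fraction of observations equal to $1$ is below $\epsilon$. On this event, $\mathbb P^\downarrow$ is supported on $\{0,M\}$ and has positive mass at $M$. Since $f_1=r_1$, Theorem 4.1 gives

$$U(c_1)=\mathbb E_{\mathbb P^\downarrow}c_1>\mathbb E_{\mathbb P^\downarrow}c_n\ge U(c_n)\qquad(n\ge2).$$

The rule thus selects threshold $1$. By (13), its loss is at least $\epsilon\nu/12-1$ in the limit $M\to\infty$. ∎

**Remark 5.1.** For a radius of order $N^{-1/2}$, the scaling used in [16], this bound is of order $\nu/\sqrt N$ when $N\ll\nu^2$. That exceeds the minimax rate by a factor of order $\sqrt\nu$. Theorem 5.4 and the lower bound in Theorem 5.1 use arbitrarily large arrival rates, whereas Theorem 5.3 uses a fixed bounded support.

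## 6 Numerical Examples

Both examples follow directly from (2) and (5).

First let $\nu=12$ and $\mathcal P=\{\delta_1,\ \frac14\delta_0+\frac34\delta_M\}$. As $M\to\infty$, the worst-case rates tend to the following values, which keep decreasing for $n>4$.

| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $Z_s(n)$ | 5.5 | **7** | 6.75 | 6 |
| $Z_r(n)$ | 5.5 | 6.67 | **6.75** | 6 |

For large $M$ we obtain $(\hat n_s,\hat n_r)=(2,3)$, the smallest reversed pair. By Theorems 3.1 and 3.2, the pair $(2,4)$ occurs for some concave criterion but for no ambiguity set.

Next let $\nu=1000$, $N=10$ and $\mathbb P=0.95\,\delta_{1/2}+0.05\,\delta_2$. With probability about $0.6$, all observations equal $1/2$. The table shows the social optimizer's outcome on this event. Every DRO rule closed under truncation at $1/2$ then chooses a threshold of at least $500$.

| Rule | Threshold | Expected social benefit rate |
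|---|---|---|
| Known distribution | 12 | 523.4 |
| Critical-load rule | 44 | 521.9 |
| SAA | 500 | 499.1 |

## 7 Conclusion

In $M/M/s$ queues with convex delay costs, ambiguity can reverse Naor's inequality only by a bounded factor. The sharp constant is $2$ for a shared monotone concave criterion and $2\cos(\pi/7)$ for a shared ambiguity set. In Naor's model, type-1 Wasserstein balls produce no reversal, and one fictitious observation at critical load yields the minimax regret rate. For the social objective, the standard DRO rules miss that rate when the sample is small relative to $\nu$. It remains open to find the exact minimax constant and to extend the statistical results to several servers.

## Appendix A: Proofs of Section 2

All rates vanish at $\rho=0$, so assume $\rho>0$.

*Proof of Lemma 2.1.* The bounds on $f_n$ follow from $u_n\le u_j\le u_1$ in (2). Expanding $u_j-u_n=\sum_{i=j+1}^nd_i$ gives

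$$e_n=\rho\sum_{i=2}^nd_i\frac{S_{i-2}}{S_n}.$$

Since $w_j/w_{j-1}$ is nonincreasing, $S_{j-1}/w_j$ is nondecreasing, and hence so is $S_{j-1}/S_j$. It follows that $S_{i-2}/S_n\le S_{i-1}/S_{n+1}$. As $d_i\le d_{i+1}$, term $i$ of $e_n$ is at most term $i+1$ of $e_{n+1}$. ∎

*Proof of Lemma 2.2.* Throughput equals server utilization. Thus, for $n\ge s$, we have $h_n=1-I/S_n$, where $I=\sum_{j<s}(1-j/s)w_j$ does not depend on $n$. For $n>s$ this gives $D_n=Iw_n/(S_{n-1}S_n)>0$ and

$$\frac{D_{n+1}}{D_n}=\frac{\rho y}{y+1+\rho},\qquad y=\frac{S_{n-1}}{w_n}\le\sum_{i=1}^n\rho^{-i}.$$

The ratio increases in $y$, so

$$\frac{D_{n+1}}{D_n}\le\kappa_n(\rho):=\frac{\rho+\dots+\rho^n}{1+\rho+\dots+\rho^{n+1}},$$

with equality when $s=1$. Writing $\rho=e^x$, we have

$$\frac{\kappa_n}{1-\kappa_n}=\sum_{i=1}^n\frac{\cosh((2i-n-1)x/2)}{2\cosh((n+1)x/2)}.$$

Each term is nonincreasing in $|x|$. Hence $\kappa_n$ is nondecreasing on $[0,1]$ and has global maximum $\kappa_n(1)=n/(n+2)$. This value is also the ratio of successive increments of $n/(n+1)$, which gives the equivalent form. ∎

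## Appendix B: Proof of Section 4

*Proof of Lemma 4.2.* Both $r_n$ and $f_n$ have the form

$$c(x)=\frac{\sum_{j=1}^nv_jx^j}{S_n(x)},\qquad v_1\ge\dots\ge v_n=\nu-n.$$

Suppose $c(a)\le\nu-n$. This always holds for $r_n$, and by (5) it holds for $f_n$ when $g_n(a)\le\nu$. Dividing the polynomial $S_n(x)(c(x)-c(a))$ by $x-a$ gives

$$\sigma(x)=\sum_{i=0}^np_i\frac{x^i}{S_n(x)},\qquad p_i=\sum_{j=i+1}^n(v_j-c(a))a^{j-i-1}.$$

Here $p_0\ge\dots\ge p_n=0$. The distribution with weights $x^i/S_n(x)$ increases with $x$ in likelihood ratio order, and hence stochastically [13]. Therefore $\sigma$ is nonnegative and nonincreasing. This proves part 1 and the bound $c'\le\sigma$.

It remains to show $c'\ge-\sigma$. Nonnegativity of $\sigma$ at every base point shows that $r_n$ is nondecreasing. This settles $r_n$, and also $f_1=r_1$.

Let $c=f_n$ with $n\ge2$, and let $x_0\ge\max\{a,1\}$ solve $g_n(x_0)=\nu$. For $x\le x_0$, part 1 with base point $x$ gives $f_n'(x)\ge0$. For $x>x_0$, identities (4) and (5) give

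$$(x-x_0)\big(f_n(x)-f_n(x_0)\big)=\frac{x-x_0}{x-1}\left(1-\frac{\nu}{g_n(x)}\right)\left(1-\frac{n+1}{S_n(x)}\right).$$

All three factors are nonnegative and nondecreasing. Differentiating yields

$$-f_n'(x)\le\frac{f_n(x)-f_n(x_0)}{x-x_0}\le\sigma(x).$$

The last step is an equality if $x_0=a$. Otherwise it holds because $\sigma(x)$ is a weighted average of the displayed secant slope and $\sigma(x_0)\ge\sigma(x)$. ∎

## Appendix C: Proof of Section 5

*Proof of Lemma 5.2.* All quantities vanish at $\rho=0$. For $\rho>0$, the inequalities $S_n\ge\rho S_{n-1}$ and $S_{n-1}\ge n\rho^{(n-1)/2}$ give $D_n\le1/n^2$. This proves the bound on $G_n$.

For the revenue objective, $\ell_n=h_{n-1}\in[0,1]$ is nondecreasing in $n$, and $G_{n+1}\le\frac n{n+2}G_n$ by Lemma 2.2. The claims follow.

For the social objective, put $\rho=e^x$ and

$$\Phi(t)=\frac{t}{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2.$$

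This function is convex, because $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$, and its slope increases from $0$ to $1$. For $\rho\ne1$ we have $L_n=\rho/(1-\rho)+\Phi((n+1)x)/x$. Hence, for all $\rho>0$,

$$\ell_n=\int_n^{n+1}\Phi'(tx)\,dt.$$

Thus $0\le\ell_n\le1$, and $\ell_{n+1}\ge\ell_n$ when $\rho\ge1$.

Let $v=\mathbb E_{\mathbb P}\ell_n/\mathbb E_{\mathbb P}D_n$. Since $\ell_n=g_nD_n$ and $g_n$ is continuous and strictly increasing, there is a unique $\rho^*>0$ with $g_n(\rho^*)=v$. Define

$$X=D_n(g_n-v),\qquad Y=D_{n+1}\Big(g_{n+1}-\frac{n+1}{n}v\Big).$$

Then $\mathbb E_{\mathbb P}X=0$, and the claim is equivalent to $\mathbb E_{\mathbb P}Y\ge0$.

Since $S_j$ is nondecreasing in $j$, we have $g_{n+1}\ge\frac{n+1}{n}g_n$. With $\omega=\frac{n+1}{n}\kappa_n$, this gives the two bounds

$$Y\ge\omega X,\qquad Y\ge\frac{\ell_{n+1}}{\ell_n}X.$$

By Appendix A, $\omega$ is nondecreasing on $[0,1]$ and has global maximum $\omega(1)<1$. Set $\omega^*=\omega(\min\{\rho^*,1\})$ and consider three cases.

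- If $\rho\le\rho^*$, then $X\le0$ and $\omega\le\omega^*$.
- If $\rho^*<\rho\le1$, then $X\ge0$ and $\omega\ge\omega^*$.
- If $\rho>\max\{\rho^*,1\}$, then $X\ge0$ and $\ell_{n+1}/\ell_n\ge1>\omega^*$.

In every case $Y\ge\omega^*X$. Taking expectations gives $\mathbb E_{\mathbb P}Y\ge0$. ∎
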